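# Synchronization of lossless power networks with non-proportional passive machines: an exact weighted cost and sharp center-of-inertia bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paganini and Mallada split the step response of a linearized lossless power network into a system frequency and a residual, and evaluated performance metrics on both, assuming that the machine transfer functions are proportional. We remove that assumption. The network may be any connected one, and the machines may have any rational, strictly proper, strictly positive real transfer functions.

The decomposition survives if the ratings are allowed to depend on frequency. From it we obtain an exact finite formula for the synchronization cost, with each bus weighted by its damping. For swing equations with arbitrary positive inertias and dampings, the formula has two terms.

We then bound the distance between the center of inertia and the system frequency, uniformly in time and with an optimal constant. For fixed machines and a fixed step, this distance is $O(1/\lambda_1)$, where $\lambda_1$ is the algebraic connectivity. The earlier bound was $O(1/\sqrt{\lambda_1})$, for first-order buses. Our order is attained, for a suitable step, by scaling up the lines of any network with non-proportional machines. If all machines have positive high-frequency damping, the transfer function to the center of inertia also converges in $\mathcal H_\infty$. The time-domain bounds extend to sinusoidal power flows under an explicit condition on the size of the step.

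## I. Introduction

After a sudden power imbalance, the machines of a grid change speed together and also swing against each other. Operators describe the common motion by the Nadir and the rate of change of frequency (RoCoF) of the center of inertia (COI). They usually predict these quantities from a single equivalent machine. The relative motion is naturally measured by a quadratic cost, in the tradition of [2].

Paganini and Mallada [1] justified this picture when all machine transfer functions are multiples of a common one. In that case the COI follows the equivalent machine exactly, and the cost has a closed form. For other machines they proved that the steady state is still predicted correctly, and that the equivalent machine becomes accurate on bounded frequency bands as the connectivity $\lambda_1$ grows. They also noted that the full transfer matrix does not converge in $\mathcal H_\infty$.

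The later formulas for this cost that we know of assume proportional machines [3], identical machines [4], or weak heterogeneity treated by perturbation [5].

More is known about the equivalent machine. Min, Paganini and Mallada [6] showed that $(\sum_i g_i^{-1})^{-1}$ is the high-connectivity limit for general machines $g_i$, again on bounded bands. In their simulations it tracks the COI much better than it tracks the individual buses, and they asked for a bound on the COI error when proportionality fails. Min, Pates and Mallada [7] give the rate $O(1/\lambda_1)$ at a fixed complex frequency, but their time-domain results exclude steps. Liu, Liu and You [8] do cover steps, for first-order buses with possibly nonlinear damping. With linear flows, their Proposition 2 gives a uniform error $O(1/\sqrt{\lambda_1})$ at each bus, and hence at the COI. They also treat sinusoidal flows.

We work in the linear model of [1], with passive machines of any order and positive inertia (Assumption 1). The contributions are as follows.

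1. We compute the damping-weighted synchronization cost exactly, with no restriction on heterogeneity or connectivity (Theorem 3 and Proposition 9). For the unweighted cost of [1] we obtain two-sided estimates and a limit formula, but no exact formula in general.
2. We answer the question of [6] with explicit bounds that hold at all times after a step (Theorem 5). For fixed machines, the COI error is $O(1/\lambda_1)$, and the errors in its derivative and at the buses are $O(1/\sqrt{\lambda_1})$. The constants are optimal (Proposition 10).
3. For machines with positive high-frequency damping, we prove that the COI transfer function converges in $\mathcal H_\infty$ (Theorem 7).
4. We prove lower bounds of the same orders. In particular, on any connected network the COI equals the system frequency for all steps only if the machines are proportional (Theorem 8).
5. We extend the time-domain bounds to sinusoidal flows, for steps below an explicit threshold (Theorem 12).

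Section II sets up the model. Section III gives the decomposition and the cost, and Section IV treats the COI. Sections V and VI apply the results to the swing and turbine models. Section VII covers nonlinear flows, and Section VIII concludes. The asymptotic arguments are in the appendices.

## II. Preliminaries

There are $n\ge2$ buses, at rest before $t=0$. Their angle and frequency deviations satisfy

$$w_i(s)=g_i(s)\big(u_i(s)-p_i^e(s)\big),\qquad p^e=L\theta,\qquad \dot\theta=w. \tag{1}$$

Here $L$ is the Laplacian of a connected undirected graph with positive weights. The input is a step $u(t)=u_0$, $t\ge0$, with total imbalance $\sigma=\mathbf 1^Tu_0$. A signal and its Laplace transform share the same letter.

**Assumption 1.** Each $g_i$ is real rational, strictly proper and stable, and $\operatorname{Re}g_i(j\omega)>0$ for all $\omega\in\mathbb R$.

This is the passivity assumption of [1], for finite-dimensional machines with inertia. By the Poisson formula, $\operatorname{Re}g_i>0$ on the closed right half-plane. So $g_i$ has no zeros there and has relative degree one. Consequently

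$$y_i(s):=1/g_i(s)=m_is+k_i(s),$$

where $m_i>0$, and $k_i$ is proper and stable with $\operatorname{Re}k_i(j\omega)>0$. We call $d_i:=k_i(\infty)\ge0$ the high-frequency damping.

**Example 1.** The swing equation has $k_i(s)=d_i>0$.

**Example 2.** The swing equation with a turbine has $k_i(s)=d_i+r_i^{-1}/(\tau_is+1)$, with positive parameters.

Let $Y,K,M,D$ be the diagonal matrices with entries $y_i,k_i,m_i,d_i$. Put $\bar m=\sum_i m_i$, $\bar d=\sum_i d_i$ and $\mu=M\mathbf 1/\bar m$. The COI frequency is $w_{\rm coi}=\mu^Tw$.

Choose an $M$-orthonormal basis with $L\phi_k=\lambda_kM\phi_k$ and $0=\lambda_0<\lambda_1\le\dots\le\lambda_{n-1}$. We write $|x|_A=(x^*Ax)^{1/2}$ and $|x|_\dagger=|x|_{L^\dagger}$, where $L^\dagger$ is the pseudoinverse. A vector $x$ is *balanced* if $\mathbf 1^Tx=0$. For such $x$,

$$|x^*z|\le|x|_\dagger|z|_L,\qquad |x|_\dagger^2=\sum_{k\ge1}\frac{|\phi_k^Tx|^2}{\lambda_k}\le\frac{|x|^2_{M^{-1}}}{\lambda_1}. \tag{2}$$

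With $e_i$ the coordinate vectors, $\Omega_{il}=|e_i-e_l|_\dagger^2$ is the effective resistance between buses $i$ and $l$.

The symbol $O(\cdot)$, applied to powers of $\lambda_1$, refers to $\lambda_1\to\infty$. Its constants may depend on the machines and on $u_0$, but not on $L$. For instance, (2) gives $\|L^\dagger\|=O(1/\lambda_1)$.

By (1), the step response is $w(s)=R(s)u_0$, where $R$ is the symmetric matrix

$$R(s)=(sY(s)+L)^{-1}.$$

The transfer matrix from $u$ to $w$ is $T(s)=sR(s)$.

**Lemma 1.** *The matrix $T$ is stable, $\|T(s)\|\le1/\min_i\operatorname{Re}y_i(s)$ for $\operatorname{Re}s\ge0$, and $R(s)=O(s^{-2})$ at infinity. For balanced $x$,*

$$R(s)x=L^\dagger x-T(s)Y(s)L^\dagger x. \tag{3}$$

*Hence $R(s)x$ is stable, and its value $z$ at $s=0$ satisfies $Lz=x$.*

*Proof.* For $\operatorname{Re}s\ge0$ and $s\ne0$, the Hermitian part of $T^{-1}=Y+L/s$ is at least $\min_i\operatorname{Re}y_i(s)\,I$. This gives the norm bound, which also excludes a pole at $0$. At infinity, $sY+L\sim s^2M$. Equation (3) follows from $(sY+L)L^\dagger x=x+sYL^\dagger x$. For the last claim, let $s\to0$ in $LRx=x-sYRx$. ∎

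## III. Decomposition for arbitrarily heterogeneous machines

### A. Frequency-dependent ratings

Define

$$\bar g(s)=\Big(\sum_iy_i(s)\Big)^{-1},\qquad f(s)=\bar g(s)Y(s)\mathbf 1,\qquad \Psi(s)=f(s)-\mu .$$

The function $\bar g$ is the equivalent machine of [6], [7], and it satisfies Assumption 1. Ratios such as $f_i(s)$ are used in control design under the name of dynamic participation factors [9].

We have $g_i=\bar g/f_i$, so the machines are proportional in the sense of [1] exactly when $f$ is constant, that is, when $\Psi\equiv0$. In general $\Psi$ is stable, strictly proper and balanced. We denote its impulse response by $\psi(t)$. Expanding at infinity gives

$$\psi(0)=\lim_{s\to\infty}s\Psi(s)=(D\mathbf 1-\bar d\mu)/\bar m. \tag{4}$$

We also need the balanced vector

$$p(s)=u_0-\sigma f(s)$$

and its step response $P(t)$. This is the power that the buses would export if they all moved with the equivalent machine. Its initial and steady-state values are

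$$p_{\rm in}=u_0-\sigma\mu,\qquad p_{\rm ss}=u_0-\sigma f(0).$$

Neither $\psi$ nor $P$ depends on the network.

### B. Step response decomposition

**Proposition 2.** *Under Assumption 1, $w=\bar w\mathbf 1+\tilde w$, where*

$$\bar w(s)=\sigma\bar g(s)/s,\qquad \tilde w(s)=R(s)p(s). \tag{5}$$

*The residual $\tilde w(t)$ decays exponentially, and $f(s)^T\tilde w(s)=0$. The COI error $\varepsilon:=w_{\rm coi}-\bar w$ satisfies*

$$\varepsilon(s)=-\Psi(s)^T\tilde w(s)=-\Psi(s)^TR(s)p(s). \tag{6}$$

*Proof.* Since $(sY+L)\mathbf 1=sf/\bar g$, we have $Rf=(\bar g/s)\mathbf 1$. Applying $R$ to $u_0=\sigma f+p$ gives (5). The vector $p$ is stable and balanced, so Lemma 1 gives the decay. By symmetry, $f^TRp=(\bar g/s)\mathbf 1^Tp=0$. Thus $\varepsilon=\mu^T\tilde w=(\mu-f)^T\tilde w$. ∎

For proportional machines, (5) is the decomposition of [1]. The relation $f^T\tilde w=0$ is the summed power balance [6, Eq. (2)]. Note that in (6) the network is flanked by a balanced vector on each side. Each will contribute a factor $1/\sqrt{\lambda_1}$.

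### C. System frequency

The system frequency $\bar w$ is independent of $L$, and tends to $\sigma/\sum_ik_i(0)$. For every machine model its RoCoF is

$$\|\dot{\bar w}\|_\infty=|\sigma|/\bar m. \tag{7}$$

This is a standard consequence of positive realness. The impulse response of $\bar g$ equals $\frac2\pi\int_0^\infty\operatorname{Re}\bar g(j\omega)\cos\omega t\,d\omega$, so its modulus is largest at $t=0^+$, where it equals $1/\bar m$.

### D. Quantifying the deviation from synchrony

The damping that machine $i$ offers at frequency $\omega$ is $\operatorname{Re}y_i(j\omega)$. We use it as a weight, and define

$$J=\frac1{2\pi}\int_{-\infty}^{\infty}\sum_i\operatorname{Re}y_i(j\omega)\,|\tilde w_i(j\omega)|^2\,d\omega .$$

In Example 1, $J=\sum_id_i\|\tilde w_i\|_2^2$. In general, the unweighted cost $\|\tilde w\|_2^2$ of [1] satisfies

$$d_-\|\tilde w\|_2^2\le J\le d_+\|\tilde w\|_2^2, \tag{8}$$

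where $d_-$ and $d_+$ are the infimum and supremum of $\operatorname{Re}y_i(j\omega)$ over $i$ and $\omega$. If all $d_i>0$, then $d_->0$.

**Theorem 3 (Synchronization cost).** *Under Assumption 1, for every connected network and every step,*

$$J=\frac12|p_{\rm ss}|_\dagger^2+\sum_{a}\operatorname*{Res}_{s=a}\frac{p(-s)^TR(s)p(s)}{s}, \tag{9}$$

*where $-a$ runs over the poles of $f$. If these poles are simple, so that $f(s)=\mu+\sum_lc_l/(s+a_l)$, then*

$$J=\frac12p_{\rm ss}^TL^\dagger p_{\rm ss}+\sigma\sum_l\frac1{a_l}\,c_l^T\big(L+a_lY(a_l)\big)^{-1}p(a_l). \tag{10}$$

*Proof.* Let $h(s)=p(-s)^TR(s)p(s)$. By Lemma 1, $h$ has no poles on the imaginary axis, $h(0)=|p_{\rm ss}|_\dagger^2$, and $h(s)=O(s^{-2})$ at infinity. Its poles in the right half-plane can only come from $p(-s)$.

On the imaginary axis $p(-s)^T=p(s)^*$, and so

$$\overline{h(j\omega)}=\tilde w^*p=j\omega\,\tilde w^*Y\tilde w+|\tilde w|_L^2.$$

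Taking imaginary parts shows that the integrand of $J$ equals $-\operatorname{Re}[h(j\omega)/(j\omega)]$. The imaginary part of $h(j\omega)/(j\omega)$ is odd in $\omega$. Therefore

$$\mathrm{p.v.}\int_{-j\infty}^{j\infty}\frac{h(s)}s\,ds=-2\pi jJ.$$

Indent the path to the right of the origin and close it clockwise in the right half-plane. In the limit, the small semicircle contributes $j\pi h(0)$ and the large one contributes zero. The residue theorem gives

$$-2\pi jJ+j\pi h(0)=-2\pi j\sum_a\operatorname*{Res}_{s=a}\frac{h(s)}s,$$

which is (9). For (10), use $p(-s)=p_{\rm in}+\sigma\sum_lc_l/(s-a_l)$. ∎

Evaluating a quadratic norm at mirror images of poles is classical; see [10]. The usual formula would require all the poles of the interconnected system. With the damping weight those poles drop out, and the network enters only through $L^\dagger$ and linear solves at points fixed by the machines.

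If the machines are proportional, or if $\sigma=0$, then $p$ is constant and $J=\frac12|p_{\rm in}|^2_\dagger$.

### E. Mean cost for a random step

**Proposition 4.** *Suppose that $\mathbb E[u_0u_0^T]=\operatorname{diag}(v_i)$ with $v_i>0$, and let $\bar v=\sum_iv_i$. Under Assumption 1,*

$$\mathbb E[J]\ge\frac1{2\bar v}\sum_{i<l}v_iv_l\,\Omega_{il}.$$

*Equality holds if and only if the machines are proportional with ratings $f_i=v_i/\bar v$.*

*Proof.* Let $\nu_i=v_i/\bar v$ and $x=u_0-\sigma\nu$. Then $x$ is balanced, $\mathbb E[\sigma x]=0$, and

$$\mathbb E[xx^T]=\bar v^{-1}\sum_{i<l}v_iv_l(e_i-e_l)(e_i-e_l)^T.$$

The cost is a quadratic form $J(u_0)$, so Theorem 3 gives $\mathbb E[J]=\frac12\mathbb E|x|_\dagger^2+\bar vJ(\nu)$. The first term is the stated bound. By (5), the second vanishes exactly when $f\equiv\nu$. ∎

For identical swing machines and equal variances, the equality case is the formula in [1], [4].

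## IV. The center of inertia

### A. Time-domain bounds

For a balanced signal $x(t)$, $t\ge0$, define its variation

$$\mathcal V(x)=|x(0)|_\dagger+\int_0^\infty|\dot x(t)|_\dagger\,dt.$$

By (2), each of $\mathcal V(P)$, $\mathcal V(\psi)$ and $\mathcal V(\dot\psi)$ is at most a network-independent constant times $1/\sqrt{\lambda_1}$.

**Theorem 5.** *Under Assumption 1, for every connected network, every step and all $t\ge0$,*

$$|\tilde w(t)|_M\le\mathcal V(P), \tag{11}$$

$$|w_{\rm coi}(t)-\bar w(t)|\le\mathcal V(\psi)\,\mathcal V(P), \tag{12}$$

$$|\dot w_{\rm coi}(t)-\dot{\bar w}(t)|\le\big(|\psi(0)|_{M^{-1}}+\mathcal V(\dot\psi)\big)\mathcal V(P). \tag{13}$$

Thus the Nadir of the COI is $\|\bar w\|_\infty+O(1/\lambda_1)$. By (7), its RoCoF is $|\sigma|/\bar m+O(1/\sqrt{\lambda_1})$. By (4), the latter error improves to $O(1/\lambda_1)$ when the ratios $d_i/m_i$ are equal.

We state the energy estimate for a general network potential, so that it also serves in Section VII. Its storage function is of Bregman type, as in [11], and is centered on a moving equilibrium.

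**Lemma 6.** *Replace $p^e=L\theta$ in (1) by $p^e=\nabla U(\theta)$. Assume that $U$ is $C^2$, is invariant under translation by multiples of $\mathbf 1$, and has $\nabla U(0)=0$. Assume also that its Hessian is bounded and satisfies $\nabla^2U\succeq\gamma L$ for some $\gamma>0$. Let $\tilde w=w-\bar w\mathbf 1$, with $\bar w$ as in (5). Then there is a vector $\theta_\infty$ such that, for all $t\ge0$,*

$$|\tilde w(t)|_M\le\mathcal V(P)/\sqrt\gamma,\qquad|\theta(t)-\theta_\infty|_L\le\mathcal V(P)/\gamma .$$

*Proof.* The solution is global because $\nabla U$ is Lipschitz. Write $K\tilde w$ for the output of $K(s)$ driven by $\tilde w$. Since $Y\mathbf 1\bar w=\sigma f/s$,

$$M\dot{\tilde w}+K\tilde w=P(t)-\nabla U(\theta). \tag{14}$$

Let $\theta^\star(t)$ minimize the strongly convex function $U(z)-P(t)^Tz$ over $z\perp\mathbf 1$. Then $\nabla U(\theta^\star)=P$, and $\theta^\star$ is $C^1$ by the implicit function theorem. Differentiating gives $\nabla^2U(\theta^\star)\dot\theta^\star=\dot P$, and therefore

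$$|\dot\theta^\star|_L\le|\dot P|_\dagger/\gamma. \tag{15}$$

In particular $\theta^\star$ has a limit, which we take as $\theta_\infty$. Define

$$W(t)=\tfrac12|\tilde w|_M^2+\int_0^t\tilde w^TK\tilde w\,dt'+U(\theta)-U(\theta^\star)-P^T(\theta-\theta^\star).$$

The integral is nonnegative, by causality, Parseval's identity and $\operatorname{Re}k_i(j\omega)>0$. Hence

$$2W\ge|\tilde w|_M^2+\gamma|\theta-\theta^\star|_L^2. \tag{16}$$

At $t=0$ we have $\tilde w=\theta=0$, so

$$W(0)\le P(0)^T\theta^\star(0)-\tfrac\gamma2|\theta^\star(0)|_L^2\le|P(0)|_\dagger^2/(2\gamma).$$

The right side of (14) is balanced, so it has the same inner product with $\tilde w$ as with $w=\dot\theta$. It follows that

$$\dot W=-\dot P^T(\theta-\theta^\star)\le|\dot P|_\dagger\sqrt{2W/\gamma}.$$

Integrate the resulting inequality for $\sqrt{2W+\epsilon}$ and let $\epsilon\downarrow0$. This yields

$$\sqrt{2\gamma W(t)}\le|P(0)|_\dagger+\int_0^t|\dot P|_\dagger\,dt'.$$

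Together with (16), this proves the first claim and bounds $\gamma|\theta(t)-\theta^\star(t)|_L$ by the same right side. By (15), $\gamma|\theta^\star(t)-\theta_\infty|_L\le\int_t^\infty|\dot P|_\dagger\,dt'$. Adding these two bounds proves the second claim. ∎

*Proof of Theorem 5.* Apply Lemma 6 with $U=\frac12|\theta|_L^2$ and $\gamma=1$. This gives (11).

Set $\theta=0$ for negative times and let $\vartheta=\theta-\theta_\infty$. Since $\theta(0)=0$, the function $\vartheta$ is continuous, and $|\vartheta|_L\le\mathcal V(P)$ on the whole real line. Because $\psi$ is balanced, (6) and an integration by parts give

$$-\varepsilon(t)=\int_0^\infty\psi(t')^T\dot\vartheta(t-t')\,dt'=\psi(0)^T\vartheta(t)+\int_0^\infty\dot\psi(t')^T\vartheta(t-t')\,dt'.$$

Now (2) gives (12). Differentiating the convolution in (6) gives

$$-\dot\varepsilon(t)=\psi(0)^T\tilde w(t)+\int_0^\infty\dot\psi(t')^T\dot\vartheta(t-t')\,dt'. \tag{17}$$

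Bound the first term by (11). Bound the second by the preceding argument, with $\dot\psi$ in place of $\psi$. This proves (13). ∎

### B. Convergence over all frequencies

Let $E(s)=\mu^TT(s)-\bar g(s)\mathbf 1^T$ be the transfer function from $u$ to the COI error. If all $d_i>0$, the number

$$\tau_*=\max_i\sup_{\omega>0}\frac{\operatorname{Im}y_i(j\omega)}{\omega\operatorname{Re}y_i(j\omega)}$$

is finite and positive. In both examples, $\tau_*=\max_im_i/d_i$ and $d_-=\min_id_i$.

**Theorem 7.** *If Assumption 1 holds and all $d_i>0$, then*

$$\|E\|_{\mathcal H_\infty}^2\le\frac1{d_-}\sup_{\omega>0}\Big(\tau_*\omega^2+\frac\omega2\Big)|\Psi(j\omega)|_\dagger^2=O(1/\lambda_1).$$

*Proof.* Since $Tf=\bar g\mathbf 1$, we have $E^T=-T\Psi$, which is stable. Fix $\omega>0$ and put

$$x=T(j\omega)\Psi(j\omega),\qquad q=|\Psi(j\omega)|_\dagger,\qquad x^*Y(j\omega)x=A+jB,$$

with $A$ and $B$ real. Then $A\ge d_-|x|^2$ and $B\le\tau_*\omega A$.

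Let $v=|x|_L^2/\omega-B$. The equation $(Y+L/(j\omega))x=\Psi$ gives $x^*\Psi=A-jv$. By (2),

$$A^2+v^2\le q^2|x|_L^2=\omega q^2(B+v).$$

Maximizing $\omega q^2v-v^2$ over $v$ leaves $A^2\le\tau_*\omega^2q^2A+(\omega q^2/2)^2$. Hence $A\le(\tau_*\omega^2+\omega/2)q^2$. The order estimate follows from (2), because $\Psi$ is strictly proper. ∎

### C. Lower bounds

The orders above are attained on every network shape.

**Theorem 8.** *Let Assumption 1 hold. For real $s_0>0$, the step $u_0=\Psi(s_0)$ gives*

$$\|\varepsilon\|_\infty\ge\frac{s_0|\Psi(s_0)|_\dagger^2}{1+c/\lambda_1},\qquad c=\max_i\frac{s_0y_i(s_0)}{m_i}. \tag{18}$$

*In particular, $w_{\rm coi}\equiv\bar w$ for all steps if and only if the machines are proportional.*

*Moreover, let $L=\kappa L_0$, with $L_0$ fixed and connected, and let $\kappa\to\infty$.*

1. *If the machines are not proportional, then $\liminf\kappa\|\varepsilon\|_\infty>0$ for some fixed step.*
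2. *If $p_{\rm in}\ne0$, then $\liminf\sqrt\kappa\,\sup_t|\tilde w(t)|>0$.*
3. *If the ratios $d_i/m_i$ are not all equal, then $\liminf\sqrt\kappa\|E\|_{\mathcal H_\infty}>0$, and $\liminf\sqrt\kappa\|\dot\varepsilon\|_\infty>0$ for $u_0=\psi(0)$.*

The proof is in Appendix A. No other network-independent model can improve the order in item 1. Indeed, by (12), any such model whose error tends to zero must have step response $\bar w$.

## V. Application to the swing dynamics

Consider Example 1, and put $a=\bar d/\bar m$ and $\delta=D\mathbf 1/\bar d$. Then

$$f(s)=\mu+\frac{a(\delta-\mu)}{s+a},\qquad p_{\rm ss}=u_0-\sigma\delta .$$

### A. Synchronization cost

**Proposition 9.** *For swing dynamics with arbitrary $m_i,d_i>0$, let $R_a=(L+aD+a^2M)^{-1}$. Then*

$$\sum_id_i\|\tilde w_i\|_2^2=\frac12p_{\rm ss}^T(L^\dagger-R_a)p_{\rm ss}+\frac12p_{\rm in}^TR_ap_{\rm in}. \tag{19}$$

*Proof.* The sum in (10) has one term, with $\sigma c_1/a=p_{\rm in}-p_{\rm ss}$ and $p(a)=(p_{\rm in}+p_{\rm ss})/2$. The cross terms cancel because $R_a$ is symmetric. ∎

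Some consequences follow.

- If the dampings are equal, (19) gives the unweighted cost exactly, for arbitrary inertias.
- On balanced vectors, $0\preceq R_a\preceq L^\dagger$ as quadratic forms. For $u_0=e_i$, both $p_{\rm ss}$ and $p_{\rm in}$ are convex combinations of the vectors $e_i-e_l$. Hence $J\le\max_l\Omega_{il}$, however the inertia is distributed.
- Multiplying all inertias by a common factor divides $aD+a^2M$ by that factor. So $J$ tends to $\frac12|p_{\rm ss}|_\dagger^2$ at low inertia and to $\frac12|p_{\rm in}|_\dagger^2$ at high inertia.

### B. System frequency

Here $\psi(t)=ae^{-at}(\delta-\mu)$ and $P(t)=p_{\rm ss}+\sigma e^{-at}(\delta-\mu)$. Inequality (12) becomes

$$\Big|w_{\rm coi}(t)-\frac\sigma{\bar d}(1-e^{-at})\Big|\le2a\,|\delta-\mu|_\dagger\big(|p_{\rm in}|_\dagger+|\sigma|\,|\delta-\mu|_\dagger\big).$$

The error is therefore controlled by the electrical distance between the distribution of damping and the distribution of inertia.

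**Proposition 10.** *None of the right sides of (11)–(13) can be multiplied by a universal constant smaller than one, even for two swing machines.*

*Proof.* Take $d_1/m_1\ne d_2/m_2$, $x=e_1-e_2$, $L=\kappa xx^T$ and $u_0=x$. Then $\bar w=0$, and $\psi(t)=be^{-at}x$ for some $b\ne0$. As $\kappa\to\infty$,

$$\mathcal V(P)=\kappa^{-1/2},\qquad\mathcal V(\psi)=2|b|\kappa^{-1/2},\qquad\mathcal V(\dot\psi)\to0.$$

Let $\omega^2=\kappa|x|_{M^{-1}}^2$. In the variables $\omega t$ and $\omega^2\theta$, the equations depend on $\kappa$ only through the damping matrix $D/\omega$, which tends to zero. By continuous dependence,

$$w(t)=\omega^{-1}\big(M^{-1}x\sin\omega t+o(1)\big)$$

uniformly for $0\le\omega t\le\pi$.

At $\omega t=\pi/2$ this gives $|w|_M\sim\kappa^{-1/2}$ and, by (17), $|\dot\varepsilon|\sim|b||x|_{M^{-1}}\kappa^{-1/2}$. At $\omega t=\pi$, (6) gives $|\varepsilon|\sim2|b|/\kappa$. These match the three bounds asymptotically. ∎

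## VI. Turbine dynamics and higher-order models

### A. System frequency

In Example 2 with a common time constant $\tau$, the equivalent machine is of the same type, with parameters $\bar m$, $\bar d$, $\sum_ir_i^{-1}$ and $\tau$. When it is under-damped, [1, Proposition 4] gives its Nadir in closed form. By (12), that value is within $\mathcal V(\psi)\mathcal V(P)$ of the true COI Nadir, for arbitrary $m_i,d_i,r_i$.

With distinct time constants, (12) still applies, but we have no closed form for the Nadir of $\bar w$.

### B. Synchronization cost

In Example 2, let $\tilde q_i=-r_i^{-1}\tilde w_i/(\tau_is+1)$ be the turbine power caused by the residual. Then

$$J=\sum_i\big(d_i\|\tilde w_i\|_2^2+r_i\|\tilde q_i\|_2^2\big).$$

With a common $\tau$, formula (9) has at most two residues.

The simulations in [1] show that adding turbines hardly changes the cost. The next result proves this at high connectivity, for any passive machine model. Its proof is in Appendix B.

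**Proposition 11.** *Let Assumption 1 hold.*

1. *$J=\frac12|p_{\rm in}|_\dagger^2+O(\lambda_1^{-2})$.*
2. *If all $d_i>0$, then also $\sum_id_i\|\tilde w_i\|_2^2=\frac12|p_{\rm in}|_\dagger^2+O(\lambda_1^{-2})$.*
3. *Suppose that all $d_i>0$, that $L=\kappa L_0$, and that $M^{-1}L_0$ has simple eigenvalues $\lambda_k^0$. Then*

$$\lim_{\kappa\to\infty}\kappa\|\tilde w\|_2^2=\sum_{k=1}^{n-1}\frac{|\phi_k|^2(\phi_k^Tu_0)^2}{2\lambda_k^0\,\phi_k^TD\phi_k}.$$

For proportional swing machines, the last sum is the expression in [1, Eq. (30)].

## VII. Beyond linear power flows

We keep the machines linear and restore the sinusoidal flows

$$p_i^e=\sum_lB_{il}\big[\sin(\alpha_{il}+\theta_i-\theta_l)-\sin\alpha_{il}\big]. \tag{20}$$

Here $B_{il}=B_{li}>0$ on each line, and $\alpha_{il}=-\alpha_{li}$ are the equilibrium angle differences. The linearization $L$ has weights $B_{il}\cos\alpha_{il}$.

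**Theorem 12.** *Let Assumption 1 hold. Suppose that $\beta>0$ satisfies $|\alpha_{il}|+\beta<\pi/2$ on every line, and put*

$$\gamma=\min_{\text{lines}}\frac{\cos(|\alpha_{il}|+\beta)}{\cos\alpha_{il}}.$$

*Suppose that on every line*

$$2\sqrt{\Omega_{il}}\;\mathcal V(P)\le\gamma\beta. \tag{21}$$

*Then the step response with flows (20) satisfies (11) with its right side divided by $\sqrt\gamma$, and satisfies (12) and (13) with their right sides divided by $\gamma$.*

*Proof.* On each line, continue the sine characteristic by its tangent lines outside $|\theta_i-\theta_l|\le\beta$. The modified flows come from a potential that satisfies the hypotheses of Lemma 6 with this $\gamma$.

Applying the lemma at times $t$ and $0$ gives $|\theta(t)|_L\le2\mathcal V(P)/\gamma$. By (2) and (21), $|\theta_i-\theta_l|\le\beta$ on every line. So the trajectory never enters the modified region, and it solves the original equations.

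Summing the rows of (14) gives $\mathbf 1^TY\tilde w=0$. Filtering by $\bar g$ shows that $\varepsilon=-\Psi^T\tilde w$ still holds. The proof of Theorem 5 now applies with the constants of Lemma 6, using $\gamma\le1$ for (13). ∎

The left side of (21) is $O(1/\lambda_1)$. For fixed machines and equilibrium angles, the condition therefore holds for any given step once the connectivity is large enough.

## VIII. Conclusions

For passive linear machines with inertia on a connected lossless network, proportionality is exactly the condition under which the COI follows the equivalent machine without error. Without it, the damping-weighted cost still has a finite formula, and the COI error after a step is $O(1/\lambda_1)$. This is the square of the order of the error at the buses, which is consistent with the difference in accuracy observed in [6].

We have not treated line losses, buses without inertia, or the nonlinear damping allowed in [8]. We also lack an analogue of (9) for the unweighted cost with general machines.

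## Appendix A. Resonances and lower bounds

**Lemma 13.** *Let $L=\kappa L_0$. Let $\lambda>0$ be an eigenvalue of $M^{-1}L_0$, and let the columns of $\Phi$ be an $M$-orthonormal basis of its eigenspace. As $\kappa\to\infty$,*

$$T\big(j\sqrt{\kappa\lambda}+\xi\big)\to\Phi(2\xi I+\Phi^TD\Phi)^{-1}\Phi^T.$$

*The convergence is uniform on compact subsets of $\operatorname{Re}\xi>0$, and on compact subsets of $\operatorname{Re}\xi\ge0$ if all $d_i>0$.*

*Proof.* Let $V=[\phi_0\ \cdots\ \phi_{n-1}]$ and $s=j\sqrt{\kappa\lambda}+\xi$. Then

$$T(s)=V\big[\operatorname{diag}(s+\kappa\lambda_k^0/s)+V^TK(s)V\big]^{-1}V^T,$$

and $K(s)\to D$. The entry $s+\kappa\lambda_k^0/s$ tends to $2\xi$ if $\lambda_k^0=\lambda$, and its modulus tends to infinity otherwise.

Partition the bracket accordingly. The off-diagonal blocks stay bounded, and the inverse of the diverging block tends to zero. The Schur complement tends to the invertible matrix $2\xi I+\Phi^TD\Phi$. Block inversion gives the claim. ∎

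*Proof of Theorem 8.* The step $u_0=\Psi(s_0)$ is real and balanced, so $p\equiv u_0$. We have $s_0Y(s_0)\preceq cM$. By (6) and (2),

$$\frac{\|\varepsilon\|_\infty}{s_0}\ge|\varepsilon(s_0)|=u_0^TR(s_0)u_0\ge\sum_{k\ge1}\frac{(\phi_k^Tu_0)^2}{c+\lambda_k}\ge\frac{|u_0|_\dagger^2}{1+c/\lambda_1}.$$

This is (18). If the machines are not proportional, some $s_0>0$ has $\Psi(s_0)\ne0$. This proves item 1 and the necessity of proportionality. Sufficiency follows from (6).

For the remaining items take $s=1+j\sqrt{\kappa\lambda}$. At this point the Laplace transform of a signal is bounded by the supremum of the signal. Also, every nonzero balanced vector $x$ has $\Phi^Tx\ne0$ for some $\lambda>0$. Write $Q=\Phi(2I+\Phi^TD\Phi)^{-1}\Phi^T$.

For item 2, choose $\lambda$ with $\Phi^Tp_{\rm in}\ne0$. Lemma 13 gives $s\tilde w(s)=T(s)p(s)\to Qp_{\rm in}\ne0$.

For item 3, $u_0=\psi(0)$ is nonzero and balanced by (4). Choose $\lambda$ with $\Phi^Tu_0\ne0$. Then

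$$sE(s)u_0=-(s\Psi(s))^TT(s)u_0\to-u_0^TQu_0\ne0.$$

Finally, $E(s)u_0$ is the transform of $\dot\varepsilon$, and its modulus is also at most $\|E\|_{\mathcal H_\infty}|u_0|$. Since $|s|\sim\sqrt{\kappa\lambda}$, both items follow. ∎

## Appendix B. Proof of Proposition 11

*Item 1.* Fix small circles in the open right half-plane around the points $a$ in (9). On these circles $T$ is bounded independently of $L$, so (3) gives $Rp=O(1/\lambda_1)$.

Put $h_0(s)=p(-s)^TL^\dagger p(s)$. The transpose of (3) gives, on the circles,

$$h(s)-h_0(s)=-s\,p(-s)^TL^\dagger Y(s)R(s)p(s)=O(\lambda_1^{-2}).$$

Also $h(0)=h_0(0)$. We may therefore replace $h$ by $h_0$ in (9), with error $O(\lambda_1^{-2})$.

The function $h_0$ is even and proper, with no poles on the imaginary axis. So $h_0(s)/s$ has equal residues at $a$ and $-a$, and its finite residues sum to $h_0(\infty)$. Hence

$$\frac12h_0(0)+\sum_a\operatorname*{Res}_{s=a}\frac{h_0(s)}s=\frac12h_0(\infty)=\frac12|p_{\rm in}|_\dagger^2.$$

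*Item 2.* The function $\operatorname{Re}y_i(j\omega)-d_i$ is rational, even and bounded, and it vanishes at infinity. It is therefore at most a constant times $1/(1+\omega^2)$ in modulus. By item 1, it suffices to show that

$$\int_{-\infty}^\infty\frac{|\tilde w(j\omega)|^2}{1+\omega^2}\,d\omega=O(\lambda_1^{-2}). \tag{22}$$

From $L\tilde w=p-sY\tilde w$ and $f^T\tilde w=0$ we obtain

$$\tilde w=(I-\mathbf 1f^T)L^\dagger(p-sY\tilde w).$$

Thus $|\tilde w(j\omega)|\le C\lambda_1^{-1}\big(1+(1+\omega^2)|\tilde w(j\omega)|\big)$, with $C$ independent of $L$ and $\omega$.

Where $1+\omega^2\le\lambda_1/(2C)$, this gives $|\tilde w(j\omega)|\le2C/\lambda_1$, so that region contributes $O(\lambda_1^{-2})$. On its complement the weight in (22) is $O(1/\lambda_1)$, and $\|\tilde w\|_2^2=O(1/\lambda_1)$ by (8) and item 1. This proves (22).

*Item 3.* For $k\ge1$, put $z_k=\phi_k^Tu_0=\phi_k^Tp_{\rm in}$ and $\hat d_k=\phi_k^TD\phi_k$. Fix $N>0$, and consider the windows $\omega=\sqrt{\kappa\lambda_k^0}+\eta$ with $|\eta|\le N$. They are disjoint for large $\kappa$. On the $k$-th window, Lemma 13 gives the uniform limit

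$$\sqrt\kappa\,\tilde w(j\omega)\to\frac{z_k\phi_k}{j\sqrt{\lambda_k^0}\,(2j\eta+\hat d_k)}.$$

This window and its mirror image contribute $\hat d_kI_k(N)+o(1)$ to $\kappa J$, and $|\phi_k|^2I_k(N)+o(1)$ to $\kappa\|\tilde w\|_2^2$, where

$$I_k(N)=\frac{z_k^2}{\pi\lambda_k^0}\int_{-N}^N\frac{d\eta}{4\eta^2+\hat d_k^2}\ \longrightarrow\ \frac{z_k^2}{2\lambda_k^0\hat d_k}\qquad(N\to\infty).$$

By item 1 and (2), $\kappa J\to\sum_kz_k^2/(2\lambda_k^0)$. So the contribution to $\kappa J$ from outside the windows vanishes when first $\kappa\to\infty$ and then $N\to\infty$. Since $d_->0$, the same holds for $\kappa\|\tilde w\|_2^2$. Summing over the windows gives the result. ∎
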